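# Target-Blind Minimax Risk in NL-PAC: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the NL-PAC model of Anahtarci (2026), a language model assigns a set of admissible labels to each input, and the supervision does not reveal which admissible labeling is the target. The main theorem there states that the minimax risk equals $\mathbb E[1-1/k(X)]$ at every sample size, where $k(x)$ counts the labels admissible at $x$. Its proof builds a least-favorable prior from $\operatorname{lcm}(1,\dots,C)$ cyclic selectors, with $C$ the number of labels. We prove the same theorem in a few lines, with neither the selector family nor a prior. There are only finitely many admissible sets. From each one, the adversary takes the label that the learner predicts least often, and an optimal learner takes a label at random. Applied input by input, the argument also gives the exact worst-case risk of every learner and identifies all minimax learners.

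## 1 Introduction

A task stated in natural language may leave several labels acceptable at the same input. If the training labels have the same law whichever acceptable labeling is intended, then more data cannot settle the choice. Anahtarci (2026) formalized this situation as *Natural Language PAC* (NL-PAC) learning and determined its cost. With $A(x)$ denoting the labels admissible at $x$, Theorem 3.5 of that paper shows that the minimax risk over all admissible labelings is

$$
V^\star=\mathbb E\Bigl[1-\frac1{|A(X)|}\Bigr],
$$

and that a learner which ignores its data attains it.

At a single input, this is the game of guessing one of $|A(x)|$ labels. The work lies in passing to a general input space, where both players must choose measurable functions. The original proof, the only one we know of, enumerates each $A(x)$ by measurable rank maps and cycles through the enumerations with common period $\operatorname{lcm}(1,\dots,C)$. It then checks that the resulting family has uniform marginals, places a prior on it, and bounds the Bayes risk.

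We avoid this construction by grouping the inputs according to the value of $A(x)$. There are finitely many groups, so any labeling that is constant on each group is measurable. The guessing game can therefore be played in each group separately.

**Contributions.**

1. **Exact value.** We prove the theorem under its original hypotheses with one use of the pigeonhole principle (Theorem 3.1). The proof invokes no lemma.
2. **Optimal strategies.** We compute the worst-case risk of an arbitrary learner and characterize the minimax learners (Proposition 3.3). A finite least-favorable family follows as a by-product, with at most $1+\binom C2$ members (Proposition 3.4).

**Adjacent literatures.** The grouping is standard for finite random sets. The masses $P(A=B)$ go back to Dempster (1967), and dividing each equally among the elements of $B$ is the pignistic transformation (Smets, 2005). Maps that choose one element from every subset are the *selectors* of cooperative game theory (Derks, Haller, and Peters, 2000). Sets of candidate labels also occur in partial-label learning (Cour, Sapp, and Taskar, 2011), which studies when the data can resolve them.

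**Relation to classical theory.** The model and the theorem are due to Anahtarci (2026), whose proof follows the least-favorable-prior method (Wald, 1950). That paper also uses uniform guessing for the upper bound, and notes that the one-input value appears in Fathony et al. (2016). Answering a predictor with its least likely label is a folklore adversary from online prediction. Our contribution is the observation that this adversary, applied once per admissible set, gives the entire lower bound.

**Roadmap.** Section 2 fixes the model, and Section 3.1 contains the whole proof. The rest of Section 3 treats optimal strategies and the half-diameter floor. Section 4 recovers the finite-sample certificates, and Section 5 compares the two proofs.

## 2 Setup and Admissible Labelings

### 2.1 Admissible sets

Let $(\mathcal X,P)$ be a probability space and $\mathcal Y$ a set of labels. A fixed model and prompt give each label a score $\pi(y\mid x)$. For a fixed threshold $\tau$, put

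$$
A(x)=\{y\in\mathcal Y:\pi(y\mid x)\ge\tau\},\qquad k(x)=|A(x)|.
$$

We make the two assumptions of the original theorem.

**Assumption 1 (Measurability).** Each function $\pi(y\mid\cdot)$ is measurable.

**Assumption 2 (Finite labels, nonempty sets).** The number of labels $C=|\mathcal Y|\ge2$ is finite, and $P(A=\varnothing)=0$.

**Definition 2.1 (Admissible core).** The core $\mathsf{Sel}$ consists of the measurable maps $f:\mathcal X\to\mathcal Y$ with $f(x)\in A(x)$ for almost every $x$. We write $V^\star=\mathbb E[1-1/k(X)]$, where $X\sim P$.

### 2.2 Supervision and risk

Under a target $f$, one labeled example has law $P_f$, and the sample is $S\sim P_f^{\otimes m}$. A learner $\hat h$ receives $S$ and an independent random seed, and returns a classifier $\hat h(S)$. Its prediction $\hat h(S)(x)$ is jointly measurable in the sample, the seed, and $x$. With $d_P(f,g)=P(f\ne g)$, the risk is

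$$
r_m(\hat h,f)=\mathbb E\,d_P(\hat h(S),f)=\Pr[\hat h(S)(X)\ne f(X)],
$$

where $X\sim P$ is independent of the sample and the seed. The minimax risk over a class $\mathcal G$ is

$$
R_m(\mathcal G)=\inf_{\hat h}\sup_{f\in\mathcal G}r_m(\hat h,f).
$$

**Definition 2.2 (Target blindness).** The supervision is *target-blind on* $\mathcal G$ if $P_f$ is the same for all $f\in\mathcal G$.

## 3 Exact Minimax Value and Risk Floors

### 3.1 The pigeonhole argument

**Theorem 3.1 (Exact blind minimax value; Anahtarci, 2026, Theorem 3.5).** *Suppose that Assumptions 1 and 2 hold and that the supervision is target-blind on $\mathsf{Sel}$. Then $R_m(\mathsf{Sel})=V^\star$ for every $m$, and a data-independent learner attains this value.*

*Proof.* Let $B$ range over the nonempty subsets of $\mathcal Y$. Each set $\{A=B\}$ is measurable, since finitely many inequalities on the scores define it. Hence any choice of labels $c_B\in B$ gives a member $f_c(x)=c_{A(x)}$ of $\mathsf{Sel}$, with a fixed label used on the null set $\{A=\varnothing\}$.

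*Achievability.* Draw each $c_B$ uniformly from $B$ and return $f_c$. The seed takes finitely many values, so this learner is measurable. For any $f\in\mathsf{Sel}$ and almost every $x$, it predicts $f(x)$ with probability $1/k(x)$. Its risk is therefore $V^\star$.

*Lower bound.* Fix any learner and let $Z=\hat h(S)(X)$. By blindness, the law of $(X,Z)$ is the same under every target in $\mathsf{Sel}$. For each $B$, the $|B|$ events $\{A(X)=B,\ Z=y\}$ with $y\in B$ are disjoint, so one of them has probability at most $P(A=B)/|B|$. Let $c_B$ be its label. Then

$$
1-r_m(\hat h,f_c)=\sum_B\Pr[A(X)=B,\ Z=c_B]\le\sum_B\frac{P(A=B)}{|B|}=1-V^\star.\qquad\blacksquare
$$

**Remark 3.2 (Role of blindness).** The hard target is determined by the law of $(X,Z)$, and does not depend on the realized sample or seed. Blindness guarantees that choosing this target leaves that law unchanged, so the choice is not circular.

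### 3.2 Minimax learners and least-favorable priors

Nothing from here on is needed for Theorem 3.1. Throughout this subsection we keep its hypotheses and fix an ordering of $\mathcal Y$.

If the adversary chooses the least-predicted label at each input, the lower bound becomes an identity.

**Proposition 3.3 (Worst-case risk of any learner).** *For a learner $\hat h$, put $q_y(x)=\Pr[\hat h(S)(x)=y]$. Then*

$$
\max_{f\in\mathsf{Sel}}r_m(\hat h,f)=1-\mathbb E\Bigl[\min_{y\in A(X)}q_y(X)\Bigr].
$$

*In particular, $\hat h$ is minimax if and only if its prediction at $x$ is uniform on $A(x)$ for almost every $x$.*

*Proof.* By blindness, $q_y$ does not depend on the target. By Fubini's theorem it is measurable, and $r_m(\hat h,f)=1-\mathbb E[q_{f(X)}(X)]$. This is maximized over $\mathsf{Sel}$ by letting $f(x)$ be the first minimizer of $q_y(x)$ in $A(x)$. That choice is measurable because it depends on finitely many comparisons of measurable functions. Finally, $\min_{y\in A(x)}q_y(x)\le1/k(x)$, with equality exactly when $(q_y(x))_y$ is the uniform law on $A(x)$. $\blacksquare$

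The original proof also supplies one finite prior that is hard for all learners at once. Such a prior can be read off from the optimal learner.

**Proposition 3.4 (A small least-favorable family).** *There is a prior on at most $1+\binom C2$ members of $\mathsf{Sel}$ under which every learner has average risk at least $V^\star$.*

*Proof.* Use the usual quantile coupling: draw $U$ uniformly from $(0,1]$, and let $c_B$ be the $\lceil U|B|\rceil$-th element of $B$. Each $c_B$ is uniform on $B$. The choice $c$ changes only when $U$ crosses a fraction $i/j$ with $1\le i<j\le C$, so it takes at most $1+\binom C2$ values.

Take $f_c$ as the random target. By blindness, $c$ is independent of $(X,Z)$. Thus $\Pr[Z=c_{A(X)}\mid X,Z]\le1/k(X)$, and taking expectations proves the claim. $\blacksquare$

### 3.3 The half-diameter floor

For completeness we derive the diameter bounds that accompany the theorem in Anahtarci (2026). Let $D^\star=P(k\ge2)$. For $\zeta>0$, let $\mathcal F_\zeta\supseteq\mathsf{Sel}$ be the class of measurable $f$ with $\Pr[f(X)\notin A(X)]<\zeta$. Diameters refer to $d_P$.

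**Corollary 3.5 (Diameter and tolerance bounds).** *Under Assumptions 1 and 2:*

*(a) $\operatorname{diam}\mathsf{Sel}=D^\star\le\operatorname{diam}\mathcal F_\zeta\le D^\star+2\zeta$.*

*(b) $\tfrac12D^\star\le V^\star\le(1-\tfrac1C)D^\star$, with equality on the left if and only if $k\le2$ almost everywhere.*

*(c) If the supervision is target-blind on $\mathcal F_\zeta$, then for every $m$,*

$$
\max\bigl\{V^\star,\tfrac12\operatorname{diam}\mathcal F_\zeta\bigr\}\le R_m(\mathcal F_\zeta)\le V^\star+\zeta.
$$

*Proof.* (a) Two labelings can differ at $x$ only if $k(x)\ge2$ or one of them is inadmissible at $x$. This gives the upper bounds on both diameters. Taking $c_B$ to be the first element of each $B$, and then the last, gives two members of $\mathsf{Sel}$ at distance $D^\star$.

(b) The quantity $1-1/k$ equals $0$ at $k=1$, equals $\tfrac12$ at $k=2$, and lies in $(\tfrac12,1-\tfrac1C]$ for $3\le k\le C$. Now take expectations.

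(c) Theorem 3.1 gives $R_m(\mathcal F_\zeta)\ge V^\star$. For $f,g\in\mathcal F_\zeta$, the triangle inequality under their common sample law gives $r_m(\hat h,f)+r_m(\hat h,g)\ge d_P(f,g)$, which yields the half-diameter bound. The learner of Theorem 3.1 errs with probability $1-1/k(x)$ wherever $f(x)\in A(x)$, and the other inputs have mass below $\zeta$. This gives the upper bound. $\blacksquare$

## 4 Finite-Sample Certification

Both $D^\star$ and $V^\star$ are means of bounded functions of $A(X)$. The certificates of Anahtarci (2026, Theorem 4.6 and Proposition 4.9) therefore follow by the same concentration step as in that paper.

Given i.i.d. inputs $z_1,\dots,z_N\sim P$, let $\widehat D$ and $\widehat V$ be the averages of $\mathbf 1\{k(z_i)\ge2\}$ and $1-1/k(z_i)$. For $\delta\in(0,1)$, set

$$
\varepsilon_N=\sqrt{\frac{\log(2/\delta)}{2N}},\qquad
L_D=\tfrac12(\widehat D-\varepsilon_N)_+,\qquad
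L_V=\bigl(\widehat V-(1-\tfrac1C)\varepsilon_N\bigr)_+.
$$

**Corollary 4.1 (Certified floors).** *Suppose that Assumptions 1 and 2 hold and that the supervision is target-blind on $\mathcal F_\zeta$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $m$.*

*(a) $R_m(\mathcal F_\zeta)\ge\tfrac12D^\star\ge L_D\ge\tfrac12D^\star-\varepsilon_N\ge\tfrac12\operatorname{diam}\mathcal F_\zeta-\zeta-\varepsilon_N$.*

*(b) $R_m(\mathcal F_\zeta)\ge V^\star\ge\max\{L_D,L_V\}$.*

*Proof.* By the inequality of Hoeffding (1963), an average of $N$ i.i.d. variables in $[0,b]$ exceeds its mean by more than $b\varepsilon_N$ with probability at most $e^{-2N\varepsilon_N^2}=\delta/2$. The same bound holds for the lower tail. For (a), exclude both tails of $\widehat D$. For (b), exclude the upper tails of $\widehat D$ and $\widehat V$, taking $b=1$ and $b=1-1/C$ respectively. In each case Corollary 3.5 gives the remaining inequalities. $\blacksquare$

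## 5 Discussion and Limitations

**Summary.** The table compares the proof of Theorem 3.1 with the original one.

| Step | Anahtarci (2026, Appendix B.2) | Section 3.1 |
|---|---|---|
| Measurable labelings | Rank maps enumerating $A(x)$, padded to total functions | One constant on each set $\{A=B\}$ |
| Uniform guessing | $\operatorname{lcm}(1,\dots,C)$ cyclic selectors and a divisibility check | One draw from each $B$ |
| Lower bound | A prior on the selectors, independence of its index from the learner's output, and a conditional Bayes-risk computation | The least likely of $\lvert B\rvert$ disjoint events |

The common period is needed in the original proof because a single uniform index must serve sets of every size. Once each admissible set is handled separately, the choices need no coordination.

**Scope of the guarantees.** The original proof is itself elementary. The gain here is the removal of its construction and its Bayesian step, with no added hypothesis on the input space, the distribution, or the learner. We claim no novelty for Corollaries 3.5 and 4.1, and we do not revisit the results on coherent readings or sampled decoding. Like the original, our lower bound uses the freedom to choose admissible labels separately on different parts of the input space. It need not hold for a smaller class in which one reading of the task governs all inputs.
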